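\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{maintheorem}{Main Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[lemma]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MMD}{\mathrm{MMD}_K}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Kernel ODE Transport to Arbitrary Targets\\ with Velocity Fields of Logarithmic Norm}
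\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study generative models whose transport map is the flow of a kernel velocity field fitted by minimizing the maximum mean discrepancy (MMD). The error bound of Pandey, Hosseini, Batlle, and Owhadi requires the target to be the image of the reference under a Lipschitz flow. For kernels of finite smoothness in dimension $d\ge2$ we remove this requirement: fields of norm $r$ carry a reference with bounded density to within $Ce^{-cr}$ of every target. For sufficiently smooth product Mat\'ern kernels, $M$ inducing points and norm $O(\log M)$ give the error $O(M^{-1/2-1/d})$, which is optimal up to logarithms. We also bound the error caused by sampling the reference, and show that any such bound that is uniform in $M$ must grow exponentially in $r$.
\end{abstract}

\section{Introduction}

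A transport-based generative model simulates a \emph{target} probability measure $\nu$ by applying a learned map $T$ to samples from a simple \emph{reference} $\eta$. A widely used choice \cite{chen} is the time-one map of an ordinary differential equation (ODE),
\begin{equation}\label{eq:flow}
T(x;v):=\phi(1,x),\qquad \partial_t\phi=v(t,\phi),\qquad \phi(0,x)=x .
\end{equation}
Pandey, Hosseini, Batlle, and Owhadi \cite{PHBO} take $v$ in a reproducing kernel Hilbert space (RKHS) and fit it by minimizing the MMD. They call the method KODE and prove an error bound for targets that some Lipschitz field reaches exactly. A Lipschitz flow preserves absolute continuity and the topology of the support. Their hypothesis therefore excludes, for the usual references, separated clusters and data on lower-dimensional sets.

This article shows that such targets can be approximated at a cost in RKHS norm that is only logarithmic in the accuracy. Section~\ref{sec:contrib} states the results, Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:outline} gives the plan of the article.

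\subsection{Summary of contributions}\label{sec:contrib}

The following assumption is in force throughout.

\begin{assumption}\label{as:standing}
$\Omega\subset\R^d$ is a bounded Lipschitz domain and $\Gamma=[0,1]\times\Omega$. The Mercer kernel $K$ on $\Omega$, with RKHS $\K$, satisfies $\|K(x,\cdot)-K(x',\cdot)\|_\K\le L_K|x-x'|$. The kernel $V$ is continuous on $\overline\Gamma\times\overline\Gamma$. The elements $f$ of its RKHS $\V$ vanish for $x\in\partial\Omega$ and, extended by zero, satisfy $|f(t,x)-f(t,x')|\le L_V\|f\|_\V|x-x'|$.
\end{assumption}

The last inequality is automatic when $V\in C^{2k}(\overline\Gamma\times\overline\Gamma)$ with $k\ge1$. This is the setting of \cite{PHBO}, and we abbreviate it to $V\in C^{2k}$.

Let $\Q=\V^d$ with $\|v\|_\Q^2=\sum_i\|v_i\|_\V^2$, and let $\Q_r$ be its closed ball of radius $r$. Given a set $S\subset\Gamma$ of $M$ inducing points with fill distance $h_S$, let $\Q_r^S$ consist of the $v\in\Q_r$ whose components lie in $\mathrm{span}\{V(s,\cdot):s\in S\}$. Let $\eta^n$ and $\nu^N$ be the empirical measures of $n$ and $N$ independent samples from $\eta,\nu\in\PP(\Omega)$. The KODE estimator is any
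\begin{equation}\label{eq:kode}
\widehat v\in\operatorname*{arg\,min}_{v\in\Q_r^S}\ \MMD\big(T(\cdot;v)\#\eta^n,\ \nu^N\big).
\end{equation}
We allow $n=\infty$, meaning $\eta^n=\eta$.

Put $\kappa(L)=(e^L-1)/L$ and $\kappa(0)=1$. The main theorem of \cite{PHBO} assumes $n=N$, $V\in C^{2k}$, and $\nu=T(\cdot;v^\dagger)\#\eta$ for an $L^\dagger$-Lipschitz field $v^\dagger$. For small $h_S$ it bounds $\MMD(T(\cdot;\widehat v)\#\eta,\nu)$, with probability $1-\delta$, by
\begin{equation}\label{eq:old}
C_2\Big[(e^{C_1r}-1)h_S^k+\frac{2+\sqrt{\log(1/\delta)}}{\sqrt N}+\kappa(L^\dagger)\inf_{v\in\Q_r}\|v-v^\dagger\|_\infty\Big].
\end{equation}

To dispense with $v^\dagger$ we need $\V$ to be rich enough. We consider two settings.

\begin{assumption}[Finite smoothness]\label{as:rich}
$d\ge2$, $\Omega$ is convex, and $V\in C^{2k}$. There are an integer $p\ge1$ and a function $\psi\in C^\infty(\R^d)$, with $\psi=0$ on $\partial\Omega$ and $\psi\ge c\dist(\cdot,\partial\Omega)$ in $\Omega$, such that $\psi g\in\V$ and $\|\psi g\|_\V\le C\|g\|_{C^p}$ for all $g\in C_c^\infty(\R^{1+d})$.
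\end{assumption}

On a smooth convex domain this holds for $\psi(x)\psi(x')$ times any $C^{2k}$ Mat\'ern or Wendland kernel on $\R^{1+d}$. The second setting has the product structure used in the implementation of \cite[Sec.~3]{PHBO}.

\begin{assumption}[Product Mat\'ern model]\label{as:product}
$d\ge2$, $\Omega$ is convex, and
\[
V((t,x),(t',x'))=W(t-t')\,\psi(x)\psi(x')\,U(x-x'),\qquad S=\{0,\tfrac1{J_0},\dots,1\}\times X .
\]
Here $\psi\in C^\infty(\R^d)$ is positive in $\Omega$ and zero on $\partial\Omega$. The functions $W$ and $U$ have Fourier transforms $(1+\xi^2)^{-l}$ and $(1+\ell_0^2|\xi|^2)^{-p}$, with $\ell_0>0$ and integers $l\ge1$ and $p\ge p_0(d)$. The integer $J_0\ge l\,J_*(d)$ is fixed. The set $X\subset\Omega$ is finite and has fill distance $h_X$. The thresholds $p_0(d)$ and $J_*(d)$ are given in \eqref{eq:thresholds}.
\end{assumption}

Constants $c,C>0$ may depend on $\Omega,K,V$ and, where these occur, on $J_0$, the set $\Omega_0$ below, and the bound on the density of $\eta$. They do not otherwise depend on $S$, and they never depend on $\nu,v^\dagger,r,N,n,\delta$. Define the approximation error
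\[
\A_r^S(\nu):=\min_{v\in\Q_r^S}\MMD\big(T(\cdot;v)\#\eta,\nu\big).
\]

\begin{maintheorem}\label{thm:upper}
For all $\eta,\nu\in\PP(\Omega)$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every solution of \eqref{eq:kode} satisfies
\begin{equation}\label{eq:oracle}
\MMD\big(T(\cdot;\widehat v)\#\eta,\nu\big)\le \A_r^S(\nu)+C\sqrt{\frac{\log(2/\delta)}{\min\{N,n\}}}+C\,\frac{\min\big\{e^{Cr},\sqrt{M(1+r)}\big\}}{\sqrt n}.
\end{equation}
The approximation error obeys the following bounds.
\begin{enumerate}
\item[(a)] Let $V\in C^{2k}$ and let $h_S$ be sufficiently small. If $\nu=T(\cdot;v^\dagger)\#\eta$, where $v^\dagger$ is $L^\dagger$-Lipschitz and its flow stays in $\Omega$, then
\[
\A_r^S(\nu)\le C\inf_{v\in\Q_r}\kappa\big(\min\{L^\dagger,L_V\|v\|_\Q\}\big)\Big(h_S^k\|v\|_\Q+\|v-v^\dagger\|_\infty\Big).
\]
\item[(b)] Under Assumption~\ref{as:rich}, if $\eta$ has a bounded density, then
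\[
\sup_{\nu\in\PP(\Omega)}\A_r^S(\nu)\le C\big(e^{-cr}+h_S^{\,c}\big).
\]
\item[(c)] Under Assumption~\ref{as:product}, if $\Omega_0\subset\Omega$ is compact and $\eta\in\PP(\Omega_0)$ has a bounded density, then
\[
\sup_{\nu\in\PP(\Omega_0)}\A_r^S(\nu)\le C\big(e^{-cr}+h_X^{1+d/2}\big).
\]
\end{enumerate}
\end{maintheorem}

Our second result gives the corresponding lower bounds.

\begin{maintheorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] There is a kernel $K$ as in Assumption~\ref{as:standing} with the following property. Let $\eta$ have a bounded density and let $\Omega_0\subset\Omega$ have nonempty interior. Then for every $V$, $S$ and $r$, with $Z=M(r+\log 2M)$,
\[
\sup_{\nu\in\PP(\Omega_0)}\A_r^S(\nu)\ge c\Big(e^{-Cr}+\frac{Z^{-1/2-1/d}}{\log(2+Z)}\Big).
\]
\item[(b)] Let Assumption~\ref{as:rich} hold and let $x\mapsto K(x,\cdot)$ be injective. Let $\eta=\nu$ be uniform on a suitable fixed cube in $\Omega$. Suppose that $n=N\ge C$, $r\ge C\log N$ and $h_S\le N^{-C}$. Then, with probability at least $1-CN^{-2}$, problem \eqref{eq:kode} has a solution $\widehat v$ with zero training loss and $\MMD(T(\cdot;\widehat v)\#\eta,\nu)\ge c$.
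\end{enumerate}
\end{maintheorem}

We compare these statements with \eqref{eq:old} in three respects.

(1) \emph{Misspecification.} Parts (b) and (c) of Main Theorem~\ref{thm:upper} need no regularity of $\nu$, which may be singular or atomic. They also improve the rate when $v^\dagger$ exists. Suppose $k\ge2$ and a component of $v^\dagger$ has a kink such as $|x_1|$. Comparing $k$-th differences with a small step $\rho$ gives $2^k\|v-v^\dagger\|_\infty\ge2\rho-Cr\rho^k$ on $\Q_r$. Hence the last term of \eqref{eq:old} is at least $c(1+r)^{-1/(k-1)}$, and no choice of $r$ makes \eqref{eq:old} smaller than $c(\log(1/h_S))^{-1/(k-1)}$. Our bounds are exponential in $r$ and polynomial in the fill distance. Part (a) is elementary. Up to a constant it is never worse than the first and third terms of \eqref{eq:old}, and for $v^\dagger\in\Q_r$ it gives $O(h_S^k)$ uniformly in $r$.

(2) \emph{Number of inducing points.} For quasi-uniform $X$ and $r$ a large multiple of $\log M$, part (c) gives the rate $M^{-1/2-1/d}$. This is faster than $M^{-1/2}$ in every dimension. By Main Theorem~\ref{thm:lower}(a), at this radius it is optimal for our class of kernels $K$ up to a factor $(\log M)^{3/2+1/d}$. The same result shows that the decay in $r$ cannot be faster than exponential.

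(3) \emph{Sampling the reference.} The statistical term of \eqref{eq:old} is taken from \cite[Thm.~1]{briol}, which concerns minimization with the exact model distribution. That argument covers $n=\infty$, where \eqref{eq:oracle} has the same statistical term. For $n=N$ an additional term is necessary. Indeed, \cite[Cor.~2.11]{PHBO} states \eqref{eq:old} for an arbitrary minimizer with $C_2$ independent of $r$, and Main Theorem~\ref{thm:lower}(b), where $v^\dagger=0$, is a counterexample to that form of the statement. It also shows that the minimum in the last term of \eqref{eq:oracle} cannot be replaced by a subexponential function of $r$ alone. Inequality \eqref{eq:oracle} and part (a) prove \eqref{eq:old} for $n=N$ with $C_2=Ce^{Cr}$.

The proofs of (b) and (c) rest on one observation. If we contract a coordinate by a factor $\sigma$, shear it by $\sigma f$, and expand it again, the result is the shear by $f$. For small $\sigma$ the middle step has small norm however fast $f$ oscillates, while the outer steps cost $\log(1/\sigma)$. We combine a bounded number of such operations into a flow that sends the cells of a fine grid to arbitrary prescribed points.

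\subsection{Relevant literature}\label{sec:lit}

\subsubsection{Diffeomorphic matching and minimum MMD estimation}
Matching measures by flows of RKHS fields goes back to Glaun\`es, Trouv\'e, and Younes \cite{GTY}. A statistical theory with Sinkhorn losses is given in \cite{delara}. The work closest to ours is \cite{PHBO}. Like the general framework of \cite{baptista}, it approximates a given regular transport, whereas we construct a new transport for each accuracy. The sampling of the reference in MMD generative models is treated in \cite{dziugaite,nihuo} and, for conditional models, in \cite{martino}. The last term of \eqref{eq:oracle} follows the same uniform convergence principle. Its $M$-independent form comes from combining Maurer's chain rule \cite{maurer} with Gr\"onwall's inequality.

\subsubsection{ODE models in machine learning}
Universal approximation by flows is proved in \cite{LLS,RBZ} by compressing cells and then steering them, a plan that we also follow. Quantitative results include statistical rates for smooth densities \cite{marzouk}, constructive interpolation and generalization bounds \cite{ALZ}, and the description of approximation cost as a distance between diffeomorphisms \cite{CLLS}. For perceptron fields, Geshkovski and Ruiz-Balet \cite{GRB} reach accuracy $\epsilon$ with $O(\epsilon^{-2})$ switches for Sobolev diffeomorphisms, and their general construction uses at least of order $\epsilon^{-d}$ switches. They control stronger metrics than the MMD. Arbitrary targets are approximated in MMD by ReLU networks in \cite{YLW}, without invertibility or an RKHS constraint. We know of no earlier bound that is logarithmic in the RKHS norm and uniform over targets.

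\subsubsection{Connections to dynamics and approximation theory}
Several devices in our construction are borrowed. Conjugating a small map by a dilation is a standard source of distortion in transformation groups \cite{CF}, and squeezing, flowing and expanding is used in \cite{JM} for weak Sobolev metrics. Piecewise affine maps as shifts of digit strings appear in \cite{moore}, and the undoing of an auxiliary computation is due to Bennett \cite{bennett}. Storing a vector in the digits of one scalar is familiar from neural network approximation \cite{park}. We also use stratification along a Hilbert curve \cite{HO,GCW} and the doubling of kernel interpolation rates for smooth functions \cite{schaback}.

\subsection{Outline}\label{sec:outline}
Section~\ref{sec:theory} contains the proofs. Main Theorem~\ref{thm:upper} is the union of Propositions~\ref{prop:stat}, \ref{prop:b} and~\ref{prop:c}, and Main Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}. Section~\ref{sec:hyper} derives rates in the sample size, and Section~\ref{sec:concl} lists limitations and open questions.

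\section{Theory}\label{sec:theory}

\subsection{Brief review of flows, interpolation, and Gaussian averages}

Recall that
\[
\MMD(\mu,\mu')=\Big\|\int K(x,\cdot)\,d(\mu-\mu')(x)\Big\|_\K=\sup_{\|f\|_\K\le1}\int f\,d(\mu-\mu').
\]
Under Assumption~\ref{as:standing} the kernel $K$ is bounded, so the MMD is at most a constant times the total variation distance. For measurable $T,T':\Omega\to\Omega$,
\begin{equation}\label{eq:mmdstab}
\MMD(T\#\eta,T'\#\eta)\le L_K\int|T-T'|\,d\eta .
\end{equation}
A field $v\in\Q$ is $L_V\|v\|_\Q$-Lipschitz in $x$ and satisfies $\|v\|_\infty\le C\|v\|_\Q$. Its flow preserves $\Omega$, and $T(\cdot;v)$ and its inverse are $e^{L_V\|v\|_\Q}$-Lipschitz. If at least one of two fields $v,w$ is $L$-Lipschitz in $x$, then Gr\"onwall's inequality gives
\begin{equation}\label{eq:gronwall}
\|T(\cdot;v)-T(\cdot;w)\|_\infty\le\kappa(L)\|v-w\|_\infty .
\end{equation}
The set $\Q_r^S$ is a Euclidean ball of dimension at most $dM$. Hence the minima above are attained, and the $\theta$-covering number $\mathcal N(\theta)$ of $\{T(\cdot;v):v\in\Q_r^S\}$ in the uniform norm satisfies
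\begin{equation}\label{eq:cover}
\log\mathcal N(\theta)\le dM\log\big(1+Ce^{Cr}/\theta\big).
\end{equation}

Let $\Pi_S$ be the orthogonal projection of $\V$ onto $\mathrm{span}\{V(s,\cdot):s\in S\}$, applied componentwise to fields. It maps $\Q_r$ into $\Q_r^S$.

\begin{lemma}[{\cite[Thms.~11.13 and 11.32]{wendland}, \cite{NWW}}]\label{lem:scattered}
\leavevmode
\begin{enumerate}
\item[(i)] If $V\in C^{2k}$ and $h_S$ is sufficiently small, then $\|v-\Pi_Sv\|_\infty\le Ch_S^k\|v\|_\Q$ for all $v\in\Q$.
\item[(ii)] Let $D\subset\R^d$ be a bounded Lipschitz domain and $p>d/2$ an integer. There are $h_0,C>0$ such that $\|g\|_{L^\infty(D)}\le Ch^{p-d/2}|g|_{H^p(D)}$ whenever $g\in H^p(D)$ vanishes on a subset of $D$ with fill distance $h\le h_0$. Here $|\cdot|_{H^p}$ is the seminorm of order $p$.
\end{enumerate}
\end{lemma}

For a bounded subset $Y$ of a Euclidean space put $\G(Y)=\E\sup_{y\in Y}\langle\gamma,y\rangle$, where $\gamma$ is a standard Gaussian vector.

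\begin{lemma}[{\cite[Thm.~2]{maurer}}]\label{lem:maurer}
Let $\F$ be a uniformly bounded class of $L$-Lipschitz maps from $Y$ to a Euclidean space. Suppose $\E\sup_{f\in\F}\langle\gamma,f(y)-f(y')\rangle\le R|y-y'|$ for all $y,y'\in Y$. Then, for any $y_0\in Y$ and a universal constant $C$,
\[
\G(\F(Y))\le C\big(L\,\G(Y)+R\diam Y\big)+\G(\F(y_0)).
\]
\end{lemma}

The result is stated in \cite{maurer} for finite $Y$ and $\F$. The form above follows by taking suprema over finite subsets.

\subsection{Error analysis of the estimator}

\begin{proposition}\label{prop:stat}
Inequality \eqref{eq:oracle} and Main Theorem~\ref{thm:upper}(a) hold.
\end{proposition}

\begin{proof}
Let $\Delta=\sup_{v\in\Q_r^S}\MMD(T(\cdot;v)\#\eta^n,T(\cdot;v)\#\eta)$, which is zero if $n=\infty$. The triangle inequality and the optimality of $\widehat v$ give
\[
\MMD(T(\cdot;\widehat v)\#\eta,\nu)\le\A_r^S(\nu)+2\Delta+2\MMD(\nu^N,\nu).
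\]
By independence, $\E\,\MMD(\nu^N,\nu)^2\le C/N$. Changing one sample changes $\Delta$ by at most $C/n$ and $\MMD(\nu^N,\nu)$ by at most $C/N$. By McDiarmid's inequality it remains to bound $\E\Delta$.

Fix the reference samples $x_1,\dots,x_n$. Let $Y_t\subset\Omega^n$ be the set of their joint positions at time $t$ as $v$ ranges over $\Q_r^S$. Then $\diam Y_t\le C\sqrt n$.

Let $\Psi$ be a bounded Lipschitz map from $\Omega$ to a Hilbert space, and let $d'\le d$. Consider the class $\F$ of maps
\[
(y_i)_{i\le n}\mapsto\big(\langle w_j,\Psi(y_i)\rangle\big)_{i\le n,\,j\le d'},\qquad \sum_j\|w_j\|^2\le\rho^2 .
\]
By the Cauchy--Schwarz and Jensen inequalities, Lemma~\ref{lem:maurer} applies with $L=\rho\Lip\Psi$ and $R=\rho\sqrt{d'}\Lip\Psi$, and $\G(\F(y_0))\le\rho\sqrt{d'n}\sup\|\Psi\|$. Therefore
\begin{equation}\label{eq:chain}
\G(\F(Y_t))\le C\rho\big(\G(Y_t)+\sqrt n\big).
\end{equation}
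Symmetrization, the comparison of Rademacher and Gaussian averages, and \eqref{eq:chain} with $\Psi(x)=K(x,\cdot)$ and $\rho=d'=1$ give
\[
\E\Delta\le Cn^{-1}\,\E\big(\G(Y_1)+\sqrt n\big).
\]

Next use the integral form of \eqref{eq:flow}, and apply \eqref{eq:chain} at each time $t'$ with $\Psi(x)=V((t',x),\cdot)$, $\rho=r$ and $d'=d$. This gives
\[
\G(Y_t)\le Cr\int_0^t\big(\G(Y_{t'})+\sqrt n\big)\,dt' ,
\]
so $\G(Y_1)+\sqrt n\le\sqrt n\,e^{Cr}$. On the other hand, Dudley's entropy integral and \eqref{eq:cover} give
\[
\G(Y_1)\le C\sqrt n\int_0^{\diam\Omega}\sqrt{\log\mathcal N(\theta)}\,d\theta\le C\sqrt{nM(1+r)} .
\]
This proves \eqref{eq:oracle}.

For part (a), let $v\in\Q_r$. The field $\Pi_Sv\in\Q_r^S$ is $L_V\|v\|_\Q$-Lipschitz in $x$, and Lemma~\ref{lem:scattered}(i) gives $\|\Pi_Sv-v^\dagger\|_\infty\le Ch_S^k\|v\|_\Q+\|v-v^\dagger\|_\infty$. Apply \eqref{eq:gronwall} with the smaller of the two Lipschitz constants, and then \eqref{eq:mmdstab}.
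\end{proof}

\subsection{Flows that send grid cells to prescribed points}

In this subsection $d\ge2$ and we work on $\R^d$. A \emph{program} is a list $P=(u_1,\dots,u_J)$ of globally Lipschitz autonomous fields, called \emph{stages}. We set $u(t,\cdot)=u_j$ for $t\in[j-1,j)$ and write $\varphi_{t',t}$ for the flow of $u$ from time $t'$ to time $t$. The output and the sensitivity of $P$ are
\[
\Phi_P=\varphi_{0,J},\qquad \Lambda(P)=\sup_{0\le t'\le t\le J}\Lip\varphi_{t',t}.
\]

\begin{lemma}\label{lem:perturb}
If a Lipschitz path $z$ satisfies $|\dot z(t')-u(t',z(t'))|\le\rho$ for almost every $t'\in[0,t]$, then $|z(t)-\varphi_{0,t}(z(0))|\le t\Lambda(P)\rho$.
\end{lemma}

\begin{proof}
This is the usual variation of constants argument. The path $t'\mapsto\varphi_{t',t}(z(t'))$ is Lipschitz and joins $\varphi_{0,t}(z(0))$ to $z(t)$. Its increment over $[t',t'+\theta]$ is at most $\Lambda(P)\,|z(t'+\theta)-\varphi_{t',t'+\theta}(z(t'))|$. Hence its speed is at most $\Lambda(P)\rho$ almost everywhere.
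\end{proof}

For an integer $b\ge2$ put
\begin{equation}\label{eq:params}
m=b^8,\qquad \eps=m^{-d},\qquad \omega=\eps^{d+1},\qquad \tau=\eps^dm^{-2}.
\end{equation}
For $\alpha\in\{0,\dots,m-1\}^d$ define the \emph{cell} $I_\alpha=(\alpha+[0,1)^d)/m$, its center $z_\alpha$, and its \emph{core} $I_\alpha^\circ=(\alpha+[\eps,1-\eps]^d)/m$. The cores cover $[0,1]^d$ up to volume $2d\eps$.

\begin{proposition}\label{prop:table}
There are $J,A,b_0\ge1$, depending only on $d$, with the following property. Let $b\ge b_0$, let $q\ge1$ be an integer, let $0<\sigma\le\tau$, and let $y_\alpha\in[0,1]^d$ be arbitrary. Then there are numbers $a_\alpha\in[-\sigma,\sigma]$ and a program $P$ of length $J$ in which one stage, the \emph{write stage}, has the form $Fe_1$ with $F:\R^d\to\R$ left free. For every $F$ such that
\begin{equation}\label{eq:F}
F(z_\alpha)=a_\alpha\ \text{ for all }\alpha,\qquad \Lip F\le\tau,
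\end{equation}
the following hold.
\begin{enumerate}
\item[(i)] The trajectory of each $x\in I_\alpha^\circ$ stays in $[-3,3]^d$, and $|\Phi_P(x)-y_\alpha|\le A\eps$.
\item[(ii)] All other stages are smooth, with $\|u_j\|_{C^q([-5,5]^d)}\le C_{d,q}\log(1/\sigma)$.
\item[(iii)] $\Lambda(P)\le\sigma^{-1}b^{2q}m^A$.
\end{enumerate}
\end{proposition}

\begin{proof}
In Steps 1--3, $x$ and $y$ denote two distinct coordinates, and all other coordinates stay fixed. We write $\|x\|_\Z=\dist(x,\Z)$, and $\{x\}$ for the fractional part.

\emph{Step 1: gates.} We use three kinds of maps, called gates.
\begin{itemize}
\item A \emph{scaling} is the map $y\mapsto y_0+\lambda(y-y_0)$, with $\lambda>0$ and $y_0\in\{0,\frac12\}$. It is produced by the single stage $(\log\lambda)(y-y_0)\partial_y$.
\item A \emph{shear} is the map $y\mapsto y+f(x)$, where $f$ is smooth and $\|f^{(i)}\|_\infty\le C_ib^i$ for $i\ge0$, with $C_i$ depending only on $i$. It is produced in three stages: multiply $y$ by $b^{-q}$, run the field $b^{-q}f(x)\partial_y$, and multiply $y$ by $b^q$. The middle field is bounded in $C^q$ uniformly in $b$.
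\item The maps $R^{\pm1}$ are produced by the stages $\pm\log(2/\omega)\frac2\pi\sin(\frac{\pi y}2)\partial_y$. They are $(2/\omega)$-Lipschitz and preserve $(-2,2)$. On this interval $R$ multiplies $\tan(\pi y/4)$ by $2/\omega$.
\end{itemize}
The inverse of a gate is a gate. During a gate, the absolute value of the moving coordinate never exceeds the larger of its initial and final absolute values. So it suffices to check confinement to $[-3,3]^d$ between gates, where it will be clear from the formulas.

\emph{Step 2: an exact staircase.} Let $x\in[0,1]$ with $\|bx\|_\Z\ge\omega$, and put $a=\lfloor bx\rfloor$. We construct a bounded sequence of gates, independent of $(x,y)$, that acts as
\begin{equation}\label{eq:stair}
(x,y)\mapsto(x,\,y\pm a/b)\qquad\text{whenever }|y|\le1\text{ and }|y\pm a/b|\le1 .
\end{equation}

Let $D$ be the map that multiplies $y$ by $\omega$, adds $\sin(\pi bx)$ to it, and applies $R$. Since $|\sin(\pi bx)|\ge2\omega$, the number $\omega y+\sin(\pi bx)$ has sign $(-1)^a$ and absolute value in $[\omega,1+\omega]$. Since $(2/\omega)\tan(\pi\omega/4)>1$, the second coordinate of $D(x,y)$ has sign $(-1)^a$ and absolute value in $(1,2)$.

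Fix a smooth $g:\R\to[0,2]$ with $g=2$ on $(-\infty,-1]$ and $g=0$ on $[1,\infty)$. Let $O$ consist of $D$, then the shear $x\mapsto x+g(y)$, then $D^{-1}$. Because $D$ commutes with $x\mapsto x+2$,
\[
O(x,y)=\big(x+2(a\bmod2),\,y\big)\qquad\text{for }|y|\le1 .
\]
Thus $O$ separates neighboring intervals of length $1/b$. Fix a smooth $\beta_1:\R\to[0,1]$ that equals $1$ on $[0,1]$ and is supported in $(-\frac12,\frac32)$, and set
\[
f(x)=\sum_{i=0}^{b-1}\frac ib\,\beta_1\big(bx-2b(i\bmod2)-i\big).
\]
The summands have disjoint supports. Hence $f$ defines a shear, and $f(x+2(a\bmod2))=a/b$. Applying $O$, then $y\mapsto y\pm f(x)$, then $O^{-1}$ gives \eqref{eq:stair}.

\emph{Step 3: the baker's map.} Let $(x,y)\in[0,1]^2$ with $\|bx\|_\Z\ge\omega$ and $\|y\|_\Z\ge\omega$. Divide $y$ by $b$ and add $a/b$ by \eqref{eq:stair}. The new value $y'=(y+a)/b$ satisfies $\lfloor by'\rfloor=a$ and $\|by'\|_\Z\ge\omega$. So we can use \eqref{eq:stair} with the coordinates exchanged to subtract $a/b$ from $x$. Finally multiply $x$ by $b$. The resulting composition $B$ of gates satisfies
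\[
B(x,y)=\big(\{bx\},\,(y+a)/b\big).
\]
It moves the leading base-$b$ digit of $x$ to the front of $y$.

Let $\rev_j$ be the involution of $\{0,\dots,b^j-1\}$ that reverses strings of $j$ digits. We have $\|b^it\|_\Z\le b^i\|t\|_\Z$ for all real $t$, and $\eps^d=\omega b^{8d}$. Therefore, for $j\le8d$, the formula for $B$ can be iterated to give
\begin{equation}\label{eq:baker}
B^j(x,y)=\Big(\{b^jx\},\ \frac{y+\rev_j\lfloor b^jx\rfloor}{b^j}\Big)
\qquad\text{if }(x,y)\in[0,1]^2,\ \ \|b^jx\|_\Z\ge\eps^d,\ \ \|y\|_\Z\ge\eps^d .
\end{equation}
Since $\eps^d\le\eps/m^2$, this applies with $j=8$ to any two coordinates of a point in a core.

\emph{Step 4: collapsing the cores.} From now on $x\in I_\alpha^\circ$ is a point of $\R^d$. Fix $i$ and some $i'\ne i$. Apply $B^8$ to $(x_i,x_{i'})$, scale the $i$-th coordinate about $\frac12$ by $\tau\sigma$, and apply $B^{-8}$.

Let $\tilde x\in I_\alpha^\circ$ be obtained from $x$ by replacing $x_i$ with $z_{\alpha,i}+\tau\sigma(x_i-z_{\alpha,i})$. By \eqref{eq:baker}, the first two operations take $x$ to $B^8(\tilde x)$. So the three together take $x$ to $\tilde x$, and the last one retraces the states of $B^8$ started at $\tilde x$. We do this for $i=1,\dots,d$. For large $b_0$ the point is then within $\tau\sigma$ of $z_\alpha$.

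\emph{Step 5: writing and amplifying.} Let $\bar y_\alpha$ be the point of $[2\eps,1-2\eps]$ nearest to $y_{\alpha,1}$. For $i\ge2$ let $k_{\alpha,i}=\min\{\lfloor y_{\alpha,i}/\eps\rfloor,\eps^{-1}-1\}$. Define
\[
w_\alpha=\sum_{i=2}^d\eps^{i-1}\rev_{8d}(k_{\alpha,i})+\eps^{d-1}\bar y_\alpha\in(0,1),\qquad a_\alpha=\frac\sigma m\Big(w_\alpha-\frac12\Big).
\]
Run the write stage $Fe_1$. By \eqref{eq:F}, the trajectory satisfies $|\dot x|\le\sigma+\tau|x-z_\alpha|$. It therefore stays within $6\sigma$ of $z_\alpha$, and $|F-a_\alpha|\le6\tau\sigma$ along it. At the end of the stage $|x_1-z_{\alpha,1}-a_\alpha|\le7\tau\sigma$, that is,
\[
mx_1=\alpha_1+\tfrac12+\sigma\big(w-\tfrac12\big)\qquad\text{with}\quad|w-w_\alpha|\le7m\tau\le\eps^d .
\]
The point is still in $I_\alpha^\circ$. Apply $B^8$ to $(x_1,x_2)$, and scale $x_1$ about $\frac12$ by $1/\sigma$. Now $x_1=w$. Each other coordinate lies in $[0,1]$ at distance at least $\eps/m^2\ge\eps^d$ from $\Z$.

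\emph{Step 6: decoding.} The number $w$ has the same expression as $w_\alpha$, with $\bar y_\alpha$ replaced by some $\bar y\in[\eps,1-\eps]$ satisfying $|\bar y-\bar y_\alpha|\le\eps$. In particular, for $1\le i\le d-1$,
\[
\|\eps^{-i}w\|_\Z\ge\eps^{d-1-i}\|\bar y\|_\Z\ge\eps^d .
\]
Apply $B^{8d}$ to $(x_1,x_i)$ for $i=2,\dots,d$ in turn. By \eqref{eq:baker}, the final point has $x_i\in[\eps k_{\alpha,i},\eps(k_{\alpha,i}+1)]$ for $i\ge2$, and $x_1=\bar y$. It is within $3\sqrt d\,\eps$ of $y_\alpha$, which proves (i).

\emph{Step 7: cost and sensitivity.} The number $J$ of stages depends only on $d$. The scaling factors are $\omega^{\pm1}$, $b^{\pm1}$, $\tau\sigma$, $1/\sigma$ and, inside the shears, $b^{\pm q}$. Since $\sigma\le1/m$, their logarithms are bounded in absolute value by $C_{d,q}\log(1/\sigma)$, and so is $\log(2/\omega)$. This proves (ii).

The scaling by $1/\sigma$ occurs once. Every other complete gate, and the write stage, is globally $(C/\omega)$-Lipschitz with an absolute constant $C$. The same bounds hold over any part of the duration of a scaling, of $R^{\pm1}$, or of the write stage. Over any part of a shear the flow is $Cb^q$-Lipschitz. A time interval cuts at most two gates, so
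\[
\Lambda(P)\le\sigma^{-1}b^{2q}(C/\omega)^J .
\]
This gives (iii) with $A$ depending only on $d$.
\end{proof}

\subsection{Approximation of arbitrary targets}\label{sec:arbitrary}

From now on we translate and dilate space so that $[-5,5]^d\subset\Omega$. This preserves our assumptions and changes norms and fill distances by fixed factors. Put $z_*=(\frac12,\dots,\frac12)$. Fix $\zeta\in C_c^\infty((-5,5)^d)$ with $\zeta=1$ on $[-4,4]^d$. Fix also $\beta\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\beta\le1$ and $\beta(x)=1$ for $|x|\le\frac14$. For $a=(a_\alpha)$ set
\begin{equation}\label{eq:Fa}
F_a(x)=\sum_\alpha a_\alpha\,\beta\big(m(x-z_\alpha)\big).
\end{equation}
The next lemma selects the points $y_\alpha$.

\begin{lemma}\label{lem:strat}
Let $d\ge2$ and let $G$ be a homeomorphism of $\Omega$ with $L$-Lipschitz inverse. Let $\eta$ and $\nu$ be concentrated on $G^{-1}([0,1]^d)$, and let $\eta$ have density at most $\bar\eta$. Then there are $y_\alpha\in[0,1]^d$ with the following property. If $T:\Omega\to\Omega$ is measurable and $|T-G^{-1}(y_\alpha)|\le\theta$ on $G^{-1}(I_\alpha^\circ)$ for every $\alpha$, then
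\[
\MMD(T\#\eta,\nu)\le C\big(\theta+\bar\eta L^dm^{-1-d/2}\big).
\]
\end{lemma}

\begin{proof}
The measure $G\#\eta$ has density at most $\rho=\bar\eta L^d$. So the cell masses $\pi_\alpha=(G\#\eta)(I_\alpha)$ are at most $\rho m^{-d}$, and the mass outside the cores is at most $2d\rho\eps$.

Let $\mathcal H$ be a Hilbert curve, which is a $1/d$-H\"older map from $[0,1]$ onto a cube containing $\Omega$. It has the Borel right inverse $y\mapsto\min\mathcal H^{-1}(y)$. Let $Q$ be the quantile function of the image of $\nu$ under this right inverse. Then $\mathcal H\circ Q$ pushes Lebesgue measure on $(0,1)$ to $\nu$.

Split $(0,1)$, up to endpoints, into consecutive open intervals of lengths $\pi_\alpha$. We ignore cells of mass zero, for which $y_\alpha$ is arbitrary. Since $Q$ is monotone, its oscillations $o_\alpha$ on these intervals sum to at most $1$. Draw one uniform point from each interval independently, and let $Y_\alpha$ be its image under $\mathcal H\circ Q$. Then $\sum_\alpha\pi_\alpha\mathrm{Law}(Y_\alpha)=\nu$. By independence and the concavity of $t\mapsto t^{2/d}$,
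\[
\E\,\MMD\Big(\sum_\alpha\pi_\alpha\delta_{Y_\alpha},\nu\Big)^2
\le C\sum_\alpha\pi_\alpha^2\,o_\alpha^{2/d}\le C\rho^2m^{-2d}m^{d-2}.
\]
Choose a realization that satisfies this bound and has $y_\alpha:=G(Y_\alpha)\in[0,1]^d$ for all $\alpha$; the latter holds almost surely. Now use \eqref{eq:mmdstab} to compare $T$ with the map that equals $Y_\alpha$ on $G^{-1}(I_\alpha)$. This adds an error of at most $C(\theta+\rho\eps)$, and $\eps\le m^{-1-d/2}$.
\end{proof}

Under Assumption~\ref{as:rich} we turn programs into elements of $\Q$ as follows. Given $g_1,\dots,g_{J'}\in C_c^\infty(\R^d;\R^d)$, fix nonnegative $\chi_j\in C_c^\infty((\frac{j-1}{J'},\frac j{J'}))$ with integral $1$. Then
\begin{equation}\label{eq:concat}
v(t,x)=\sum_j\chi_j(t)\psi(x)g_j(x)\qquad\text{satisfies}\qquad\|v\|_\Q\le C_{J'}\max_j\|g_j\|_{C^p},
\end{equation}
and $T(\cdot;v)$ is the composition of the time-one maps of $\psi g_1,\dots,\psi g_{J'}$.

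We apply Proposition~\ref{prop:table} with
\begin{equation}\label{eq:choice}
q=p,\qquad\sigma=\tau m^{-p-1},\qquad F=F_a,\qquad g_j=\zeta u_j/\psi .
\end{equation}
Here $\|F_a\|_{C^p}\le C\sigma m^p\le\tau$ for large $b$, and likewise $\Lip F_a\le\tau$. So \eqref{eq:F} holds and $\|g_j\|_{C^p}\le C\log m$ for every $j$. By Proposition~\ref{prop:table}(i), the cutoff $\zeta$ does not affect trajectories that start in a core.

\begin{proposition}\label{prop:b}
Main Theorem~\ref{thm:upper}(b) holds.
\end{proposition}

\begin{proof}
Let $0<\theta\le\theta_0$, where $\theta_0$ is a small constant, and put $\Omega_\theta=z_*+(1-\theta)(\Omega-z_*)$. Let $\nu_\theta$ be the image of $\nu$ under this homothety, and let $\eta_\theta$ be $\eta$ conditioned on $\Omega_\theta$. Then $\MMD(\nu,\nu_\theta)\le C\theta$. Since $\eta(\Omega\setminus\Omega_\theta)\le C\theta$, the density of $\eta_\theta$ is bounded uniformly in $\theta$, and $\MMD(T\#\eta,T\#\eta_\theta)\le C\theta$ for every map $T$.

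We first move $\Omega_\theta$ into the unit cube. Let $\varrho$ be the gauge function of $\Omega$ centered at $z_*$, so that $\Omega_\theta=\{\varrho<1-\theta\}$. Since $\Omega$ is convex and contains the unit ball around $z_*$, we have $\dist(x,\partial\Omega)\ge1-\varrho(x)$. Along the field $-\lambda\psi(x)(x-z_*)$ with $\lambda>0$ we have $\dot\varrho=-\lambda\psi\varrho$. Hence, away from the fixed point $z_*$,
\[
\frac d{dt}\log\frac\varrho{1-\varrho}=-\frac{\lambda\psi}{1-\varrho}\le-c\lambda .
\]
For $\lambda=C\log(1/\theta)$ the time-one map $G$ of this field therefore sends $\Omega_\theta$ into $[0,1]^d$. Its inverse has Lipschitz constant at most $L=\theta^{-C}$.

Take $b=\lceil L^d/\theta\rceil$, and choose the $y_\alpha$ by Lemma~\ref{lem:strat} applied to $G,\eta_\theta,\nu_\theta$. Use \eqref{eq:concat} to concatenate the field generating $G$, the stages \eqref{eq:choice}, and the field generating $G^{-1}$. For the first and last of these, $g_j$ is $\mp\lambda(x-z_*)$ cut off outside $\overline\Omega$. The resulting field $v$ has $\|v\|_\Q\le C'\log(1/\theta)$, and $|T(\cdot;v)-G^{-1}(y_\alpha)|\le LA\eps\le A\theta$ on $G^{-1}(I_\alpha^\circ)$. Lemma~\ref{lem:strat} gives
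\[
\MMD(T(\cdot;v)\#\eta,\nu)\le C\theta .
\]

By Lemma~\ref{lem:scattered}(i), \eqref{eq:gronwall} and \eqref{eq:mmdstab}, replacing $v$ with $\Pi_Sv$ adds at most
\[
Ce^{L_V\|v\|_\Q}\|v\|_\Q\,h_S^k\le C\theta^{-C''}h_S^k .
\]
Choose $\theta=\max\{e^{-r/C'},h_S^{k/(C''+1)}\}$. Then $\Pi_Sv\in\Q_r^S$ and $\A_r^S(\nu)\le C\theta$. If this $\theta$ exceeds $\theta_0$, the same conclusion holds because the MMD is bounded.
\end{proof}

\subsection{The optimal rate for product kernels}

Gr\"onwall's inequality is too wasteful to give the right exponent. We replace it with Proposition~\ref{prop:table}(iii), in which the large factor $1/\sigma$ appears only once. With $A$ and $J$ from that proposition, set
\begin{equation}\label{eq:thresholds}
p_0(d)=2(A+d^2+2d+4),\qquad J_*(d)=2(J+2).
\end{equation}

Let Assumption~\ref{as:product} hold and write $h=h_X$. Let $H$ be the RKHS of $U$ on $\R^d$, which is $H^p(\R^d)$ with an equivalent norm. Let $\Pi_X$ be the orthogonal projection onto $H_X=\mathrm{span}\{U(\cdot-x):x\in X\}$. Then $g-\Pi_Xg$ vanishes on $X$ for every $g\in H$.

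\begin{lemma}\label{lem:matern}
There is $c_0\in(0,1)$ such that the following hold when $hm\le c_0$.
\begin{enumerate}
\item[(i)] For $g\in C_c^\infty(\Omega)$ we have $\|g-\Pi_Xg\|_{L^\infty(\Omega)}\le Ch^{2p-d}\|g\|_{C^{2p}}$.
\item[(ii)] For every $a=(a_\alpha)$ there is $g\in H_X$ with $g(z_\alpha)=a_\alpha$ for all $\alpha$ and $\|g\|_H\le Cm^p\max_\alpha|a_\alpha|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $f=g-\Pi_Xg$. By orthogonality,
\[
\|f\|_H^2=\langle f,g\rangle_H=C\int_\Omega f\,(1-\ell_0^2\Delta)^pg\,dx\le C\|f\|_{L^\infty(\Omega)}\|g\|_{C^{2p}} .
\]
Lemma~\ref{lem:scattered}(ii) gives $\|f\|_{L^\infty(\Omega)}^2\le Ch^{2p-d}\|f\|_H^2$. Combining the two inequalities proves (i).

(ii) Let $R_0\ge2$ be a large constant. For small $c_0$, the balls of radius $R_0h$ around the $z_\alpha$ are disjoint and lie in $\Omega$. The points of $X$ in each ball have fill distance at most $3h$ in that ball. Apply Lemma~\ref{lem:scattered}(ii) for the unit ball, rescaled to each of these balls, to $f=F_a-\Pi_XF_a$. Since $\|f\|_H^2\le\|F_a\|_H^2\le Cm^{2p-d}|a|^2$, summation gives
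\[
\sum_\alpha|f(z_\alpha)|^2\le Ch^{2p-d}\|f\|_H^2\le C(hm)^{2p-d}|a|^2 .
\]
For small $c_0$, the linear map $a\mapsto(\Pi_XF_a(z_\alpha))_\alpha$ is thus within $\frac12$ of the identity in the Euclidean operator norm. Let $a'$ be the preimage of $a$ and put $g=\Pi_XF_{a'}$. Then $|a'|\le2m^{d/2}\max_\alpha|a_\alpha|$, which gives the norm bound.
\end{proof}

\begin{proposition}\label{prop:c}
Main Theorem~\ref{thm:upper}(c) holds.
\end{proposition}

\begin{proof}
\emph{Step 1: localization in time.} Let $t_0=1/J_0$. The function
\[
2\cosh(t_0)e^{-|t|}-e^{-|t-t_0|}-e^{-|t+t_0|}
\]
is positive on $(-t_0,t_0)$ and zero elsewhere. Since $W$ is a multiple of the $l$-fold convolution of $e^{-|t|}$, the $l$-fold convolution of this function is a linear combination of $W(t-it_0)$, $|i|\le l$. It is nonnegative and supported in $[-lt_0,lt_0]$.

As $J_0\ge2l(J+2)$, translation gives nonnegative functions $\chi_0,\dots,\chi_{J+1}$ of integral $1$ in the span of $W(\cdot-i/J_0)$, $0\le i\le J_0$. Their supports are consecutive nonoverlapping subintervals of $[0,1]$. For $g_j\in H_X^d$, the field
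\begin{equation}\label{eq:concat2}
v(t,x)=\sum_{j=0}^{J+1}\chi_j(t)\psi(x)g_j(x)
\end{equation}
has components in $\mathrm{span}\{V(s,\cdot):s\in S\}$ and satisfies $\|v\|_\Q\le C\max_j\|g_j\|_H$. Its flow map is the composition of the time-one maps of the fields $\psi g_j$.

\emph{Step 2: the ideal program.} The convex hull of $\Omega_0\cup[0,1]^d$ is a compact subset of $\Omega$. Choose $u_0\in C_c^\infty(\Omega;\R^d)$ equal to $-\lambda(x-z_*)$ on this hull. For a large fixed $\lambda$, its time-one map $G$ sends $\Omega_0$ into $[0,1]^d$.

Let $b$ be large and suppose $hm\le c_0$. Choose the $y_\alpha$ by Lemma~\ref{lem:strat}. Apply Proposition~\ref{prop:table} with $q=2p$ and $\sigma=\tau m^{-p-1}$. Lemma~\ref{lem:matern}(ii) gives $g\in H_X$ with $g(z_\alpha)=a_\alpha/\psi(z_\alpha)$ and $\|g\|_H\le C\tau/m$. Let $F=\psi g$ in $\Omega$ and $F=0$ outside. By Sobolev embedding $\Lip F\le C\tau/m\le\tau$, so \eqref{eq:F} holds.

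Consider the program $P'=(u_0,u_1,\dots,u_J,u_{J+1})$ with $u_{J+1}=-u_0$. Its output is $G^{-1}\circ\Phi_P\circ G$, which is within $C\eps$ of $G^{-1}(y_\alpha)$ on $G^{-1}(I_\alpha^\circ)$. Since $b^{2q}=m^{p/2}$ and $\tau^{-1}=m^{d^2+2}$,
\begin{equation}\label{eq:sens}
\Lambda(P')\le C\,m^{3p/2+A+d^2+3}.
\end{equation}

\emph{Step 3: discretization.} In \eqref{eq:concat2} take $g_j=ge_1$ for the write stage, $g_j=\Pi_X(\zeta u_j/\psi)$ for the other stages of $P$, and $g_j=\Pi_X(u_j/\psi)$ for $j=0,J+1$. Then $\|v\|_\Q\le C'\log m$ by Proposition~\ref{prop:table}(ii). The write stage is reproduced exactly. For the remaining stages, Lemma~\ref{lem:matern}(i) gives
\[
|\psi g_j-u_j|\le\rho:=Cm^{d-2p}\log m .
\]
This holds on $[-4,4]^d$ for $1\le j\le J$, and on all of $\Omega$ for $j=0,J+1$. By \eqref{eq:sens} and $p\ge p_0(d)$, for large $b$,
\[
(J+2)\Lambda(P')\rho\le Cm^{A+d^2+d+3-p/2}\log m\le Cm^{-d-1}\log m\le\eps .
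\]

Start the ideal and the discretized programs at the same point of $G^{-1}(I_\alpha^\circ)$. The discretized trajectory stays in $\Omega$. As long as the two trajectories are within distance $1$, the discretized one lies in $[-4,4]^d$ during the stages of $P$, by Proposition~\ref{prop:table}(i). Lemma~\ref{lem:perturb} then bounds their distance by $\eps<1$. By continuity this bound holds until the end. Hence $|T(\cdot;v)-G^{-1}(y_\alpha)|\le C\eps$ on $G^{-1}(I_\alpha^\circ)$, and Lemma~\ref{lem:strat} gives
\[
\MMD(T(\cdot;v)\#\eta,\nu)\le Cm^{-1-d/2}.
\]

\emph{Step 4: choice of $m$.} Put $m_*=\min\{c_0/h,\,e^{r/C'}\}$. If $m_*$ is below a suitable constant, the claim holds because the MMD is bounded. Otherwise take $b=\lfloor m_*^{1/8}\rfloor$. Then $v\in\Q_r^S$ and $m\ge2^{-8}m_*$, which proves the claim.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

\begin{proof}[Proof of Main Theorem~\ref{thm:lower}(a)]
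Let $K$ be the translation invariant kernel with Fourier transform
\[
\widehat K(\xi)=(1+|\xi|)^{-d-2}\log^{-2}(e+|\xi|).
\]
Its feature map is Lipschitz because $\int|\xi|^2\widehat K(\xi)\,d\xi<\infty$. A dilation changes $\widehat K$ by bounded factors, so we may assume $[0,1]^d\subset\Omega_0$. In this proof $m\ge2$ is any integer, and $I_\alpha,z_\alpha,F_a$ are defined as before.

If all $|a_\alpha|\le1$, then $|F_a|_{H^i}\le C_im^i$ for every integer $i\ge0$. Also
\[
1/\widehat K(\xi)\le Cm^{d+2}(\log m)^2(1+|\xi|/m)^{d+4}.
\]
It follows that $\|F_a\|_\K\le Cm^{1+d/2}\log m$. Thus, with $\theta_m=c\,m^{-1-d/2}/\log m$ and $c$ small,
\begin{equation}\label{eq:test}
\MMD(\mu,\mu')\ge20\,\theta_m\Big|\int F_a\,d(\mu-\mu')\Big|\qquad\text{whenever }\max_\alpha|a_\alpha|\le1 .
\end{equation}

For $v\in\Q_r$ the density of $T(\cdot;v)\#\eta$ is at most $Ce^{dL_Vr}$. For $m=\lceil Ce^{L_Vr}\rceil$ with $C$ large, this measure gives each cell mass at most $\frac12$. Taking $\nu=\delta_{z_\alpha}$ and a single bump in \eqref{eq:test} gives $\A_r^S(\nu)\ge10\theta_m\ge ce^{-Cr}$.

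For the second term, the Varshamov--Gilbert lemma provides at least $e^{cm^d}$ sets $E$ of indices whose pairwise symmetric differences have at least $m^d/4$ elements. Put
\[
\nu_E=m^{-d}\sum_{\alpha\in E}\delta_{z_\alpha}+\big(1-m^{-d}|E|\big)\delta_0 .
\]
By \eqref{eq:test} with $a=1_E-1_{E'}$, these measures are $5\theta_m$-separated in MMD. Suppose $\A_r^S(\nu_E)\le\theta_m$ for all $E$. Then each $\nu_E$ is within $2\theta_m$ of a $\theta_m$-net of the model measures, and different sets $E$ need different points of the net. By \eqref{eq:mmdstab} and \eqref{eq:cover},
\[
m^d\le CM(r+\log m).
\]
Take $m=\lceil C'Z^{1/d}\rceil$ with $C'\ge3$. The left side is at least $(C')^dZ$. The right side is at most $CZ\log C'$, because $\log(2+Z)\le C(r+\log2M)$. This is a contradiction for large $C'$. Hence $\A_r^S(\nu_E)>\theta_m\ge cZ^{-1/2-1/d}/\log(2+Z)$ for some $E$. Averaging the two lower bounds completes the proof.
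\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{thm:lower}(b)]
With the normalization of Section~\ref{sec:arbitrary}, let $\eta=\nu$ be uniform on $[0,1]^d$, with samples $x^1,\dots,x^N$ and $y^1,\dots,y^N$. By injectivity there is $y^*\in[0,1]^d$ with $\MMD(\delta_{y^*},\nu)>0$.

Put $\ell=N^{-2}$ and take $b=N^p$ in \eqref{eq:params}. Consider the event that the $x^i$ are $\ell$-separated in the maximum norm, that the $y^i$ are too, and that each $x^i$ lies in a core. Its complement has probability at most $CN^2\ell^d+2dN\eps\le CN^{-2}$. We work on this event. Since $1/m<\ell$, the $x^i$ lie in distinct cells. Set $y_\alpha=y^i$ if $x^i\in I_\alpha$, and $y_\alpha=y^*$ for all other cells.

For $\xi=(\xi^1,\dots,\xi^N)$ with $\xi^i\in\R^d$ and $|\xi^i|\le2A\eps$, append to the stages \eqref{eq:choice} the stage
\[
u_\xi(x)=\sum_i\xi^i\,\beta\big((x-y^i)/\ell\big).
\]
The summands have disjoint supports, so $\|u_\xi\|_{C^p}\le C\eps\ell^{-p}\le C$. This stage moves no point by more than $2A\eps$. It translates the ball of radius $A\eps$ around $y^i$ by $\xi^i$, because $3A\eps\le\ell/4$ for large $N$.

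Let $v_\xi$ be the field given by \eqref{eq:concat}. It depends affinely on $\xi$, and $\|v_\xi\|_\Q\le C\log N\le r$. Put $T_\xi=T(\cdot;\Pi_Sv_\xi)$. If $h_S\le N^{-C}$ with $C$ large, then \eqref{eq:gronwall} and Lemma~\ref{lem:scattered}(i) give $\|T_\xi-T(\cdot;v_\xi)\|_\infty\le A\eps$. Consequently
\[
|T_\xi(x^i)-y^i-\xi^i|\le2A\eps\qquad\text{for all }i .
\]
The continuous map $\xi\mapsto(y^i+\xi^i-T_\xi(x^i))_i$ therefore sends the product of the balls $\{|\xi^i|\le2A\eps\}$ into itself. By Brouwer's theorem it has a fixed point $\xi$, and there $T_\xi(x^i)=y^i$ for all $i$. So $\widehat v=\Pi_Sv_\xi\in\Q_r^S$ has zero loss and solves \eqref{eq:kode}.

On the other hand, outside a set of $\eta$-measure at most $(N+2d)\eps$, the map $T_\xi$ takes values within $4A\eps$ of $y^*$. Hence
\[
\MMD(T_\xi\#\eta,\nu)\ge\MMD(\delta_{y^*},\nu)-CN\eps\ge c
\]
for large $N$.
\end{proof}

\section{Choice of hyper-parameters}\label{sec:hyper}

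The bounds above suggest choices of $M$, $r$ and $n$ that use no information about the target beyond a set containing its support.

\begin{corollary}
In the setting of Main Theorem~\ref{thm:upper}(c), suppose $h_X\le CM^{-1/d}$ and $r=C_0\log M$, where $C_0$ is a sufficiently large constant. For every $\nu\in\PP(\Omega_0)$ and $N\ge2$, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] If $M\asymp N^{d/(d+2)}$ and $n\ge NM\log N$, then
\[
\MMD(T(\cdot;\widehat v)\#\eta,\nu)\le C\sqrt{\log(2/\delta)/N}.
\]
\item[(ii)] If $M\asymp(N/\log N)^{d/(2d+2)}$ and $n=N$, then
\[
\MMD(T(\cdot;\widehat v)\#\eta,\nu)\le C\Big(\frac{\log N}N\Big)^{\frac{d+2}{4d+4}}+C\sqrt{\log(2/\delta)/N}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (c) gives $\A_r^S(\nu)\le CM^{-1/2-1/d}$. The last term of \eqref{eq:oracle} is at most $C\sqrt{M\log M/n}$. Substitute the stated values of $M$ and $n$.
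\end{proof}

In case (i), KODE attains the rate $N^{-1/2}$, which is the minimax rate for kernel mean embeddings \cite{TSM}, uniformly over all targets in $\PP(\Omega_0)$. It does so with $o(N)$ inducing points and a field of norm $O(\log N)$. The reference can be simulated at will, so the condition on $n$ costs computation but no additional data.

\section{Conclusion}\label{sec:concl}

In dimension at least two, kernel ODE transport needs no regularity of the target. The worst-case approximation error decays exponentially in the RKHS radius, and product Mat\'ern models attain the optimal power of the number of inducing points. The same expressiveness lets fields of norm $O(\log N)$ interpolate $N$ pairs of samples, which is why the sampling of the reference must appear in the error bound.

Several questions remain. (1) Our constants and the thresholds \eqref{eq:thresholds} are large, and we have not determined the best exponent in Main Theorem~\ref{thm:upper}(b). (2) The construction uses two coordinates and compactly supported fields, so it covers neither $d=1$ nor a Gaussian velocity kernel $V$. (3) We do not know whether the rate for $n=N$ in Section~\ref{sec:hyper} is optimal for this estimator. (4) As in \cite{PHBO}, the results concern exact flows and global minimizers. They do not say which minimizers a gradient method finds.

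\begin{thebibliography}{99}

\bibitem{ALZ} A.~\'Alvarez-L\'opez, L.~Liverani, and E.~Zuazua, \emph{Constructive interpolation and generalization rates for neural ODEs: a control perspective}, arXiv:2606.00469, 2026.

\bibitem{baptista} R.~Baptista, B.~Hosseini, N.~B.~Kovachki, Y.~M.~Marzouk, and A.~Sagiv, \emph{An approximation theory framework for measure-transport sampling algorithms}, arXiv:2302.13965, 2023.

\bibitem{bennett} C.~H.~Bennett, \emph{Logical reversibility of computation}, IBM J. Res. Develop., 17 (1973).

\bibitem{briol} F.-X.~Briol, A.~Barp, A.~B.~Duncan, and M.~Girolami, \emph{Statistical inference for generative models with maximum mean discrepancy}, arXiv:1906.05944, 2019.

\bibitem{CF} D.~Calegari and M.~H.~Freedman, \emph{Distortion in transformation groups}, Geom. Topol., 10 (2006).

\bibitem{chen} R.~T.~Q.~Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud, \emph{Neural ordinary differential equations}, NeurIPS, 2018.

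\bibitem{CLLS} J.~Cheng, Q.~Li, T.~Lin, and Z.~Shen, \emph{Deep learning and the rate of approximation by flows}, arXiv:2603.15363, 2026.

\bibitem{delara} L.~de~Lara, A.~Gonz\'alez-Sanz, and J.-M.~Loubes, \emph{Diffeomorphic registration using Sinkhorn divergences}, arXiv:2206.13948, 2022.

\bibitem{dziugaite} G.~K.~Dziugaite, D.~M.~Roy, and Z.~Ghahramani, \emph{Training generative neural networks via maximum mean discrepancy optimization}, arXiv:1505.03906, 2015.

\bibitem{GCW} M.~Gerber, N.~Chopin, and N.~Whiteley, \emph{Negative association, ordering and convergence of resampling methods}, Ann. Statist., 47 (2019).

\bibitem{GRB} B.~Geshkovski and D.~Ruiz-Balet, \emph{Constructive conditional normalizing flows}, arXiv:2602.08606, 2026.

\bibitem{GTY} J.~Glaun\`es, A.~Trouv\'e, and L.~Younes, \emph{Diffeomorphic matching of distributions: a new approach for unlabelled point-sets and sub-manifolds matching}, CVPR, 2004.

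\bibitem{HO} Z.~He and A.~B.~Owen, \emph{Extensible grids: uniform sampling on a space filling curve}, J. R. Stat. Soc. Ser. B, 78 (2016).

\bibitem{JM} R.~L.~Jerrard and C.~Maor, \emph{Vanishing geodesic distance for right-invariant Sobolev metrics on diffeomorphism groups}, arXiv:1805.01410, 2018.

\bibitem{LLS} Q.~Li, T.~Lin, and Z.~Shen, \emph{Deep learning via dynamical systems: an approximation perspective}, J. Eur. Math. Soc., 25 (2023).

\bibitem{martino} M.~Martino, B.~Hosseini, A.~Sagiv, and A.~Taghvaei, \emph{On the error analysis of triangular transport maps for conditional generation via MMD-based objectives}, arXiv:2610.33610, 2026.

\bibitem{marzouk} Y.~Marzouk, Z.~Ren, S.~Wang, and J.~Zech, \emph{Distribution learning via neural differential equations: a nonparametric statistical perspective}, J. Mach. Learn. Res., 25 (2024).

\bibitem{maurer} A.~Maurer, \emph{A chain rule for the expected suprema of Gaussian processes}, Theoret. Comput. Sci., 650 (2016); arXiv:1411.2635.

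\bibitem{moore} C.~Moore, \emph{Unpredictability and undecidability in dynamical systems}, Phys. Rev. Lett., 64 (1990).

\bibitem{NWW} F.~J.~Narcowich, J.~D.~Ward, and H.~Wendland, \emph{Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting}, Math. Comp., 74 (2005).

\bibitem{nihuo} Y.~Ni and X.~Huo, \emph{A uniform concentration inequality for kernel-based two-sample statistics}, arXiv:2405.14051, 2024.

\bibitem{PHBO} B.~Pandey, B.~Hosseini, P.~Batlle, and H.~Owhadi, \emph{Diffeomorphic measure matching with kernels for generative modeling}, arXiv:2402.08077, February 2024.

\bibitem{park} S.~Park, C.~Yun, J.~Lee, and J.~Shin, \emph{Minimum width for universal approximation}, ICLR, 2021.

\bibitem{RBZ} D.~Ruiz-Balet and E.~Zuazua, \emph{Neural ODE control for classification, approximation, and transport}, SIAM Rev., 65 (2023).

\bibitem{schaback} R.~Schaback, \emph{Improved error bounds for scattered data interpolation by radial basis functions}, Math. Comp., 68 (1999).

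\bibitem{TSM} I.~Tolstikhin, B.~K.~Sriperumbudur, and K.~Muandet, \emph{Minimax estimation of kernel mean embeddings}, J. Mach. Learn. Res., 18 (2017).

\bibitem{wendland} H.~Wendland, \emph{Scattered Data Approximation}, Cambridge University Press, 2005.

\bibitem{YLW} Y.~Yang, Z.~Li, and Y.~Wang, \emph{On the capacity of deep generative networks for approximating distributions}, Neural Networks, 145 (2022).

\end{thebibliography}

\end{document}
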